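# How Many Supervisors Are Needed to Rule Out a Covert Attacker?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tai, Lin, Zhu and Su synthesize attackers that are covert and damage-reachable against all the safe supervisors consistent with a finite set of observations. This family is generally infinite, and we ask how far it can be reduced. When no such attacker exists, how many of the supervisors are needed to rule out every attacker? In their model, where an attacker may stall the loop, and under their assumption that controllable events are observable, two explicit supervisors always suffice, and one may not. Without that assumption there is no computable bound. For every set of Wang tiles we construct a plant with four events, only one of them unobservable, for which the number of supervisors needed equals the least vertical period of a tiling. It is therefore undecidable whether finitely many supervisors suffice, even when it is known that no attacker succeeds against all of them. Decidability returns if the attacker has no sensor attacks and attacks only observable actuators. Neither of these two conditions suffices alone.

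*Index terms:* Discrete-event system, covert attack, unknown supervisor, partial observation, lower bound, undecidability, Wang tiles

## I. Introduction

Covert attackers against a known supervisor can be synthesized by games or by reduction to supervisory control [3]–[5]. In [2], the adversary instead knows only the plant and a finite set of observed runs, and its attacker must succeed against every supervisor consistent with those runs. Tai, Lin, Zhu and Su [1] compute the supremal such attacker against safe supervisors, assuming that every controllable event is observable ($\Sigma_c\subseteq\Sigma_o$). They identify the infinite number of candidate supervisors as the main difficulty, and they propose removing the assumption as future work.

We study whether this infinite family can be replaced by a finite one. Call a set of candidate supervisors an *obstruction* if no single attacker succeeds against all its members. Let $h$ be the least size of a finite obstruction, with $h=\infty$ if there is none.

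This Helly-type number matters to both sides. A synthesis procedure that collects supervisors as counterexamples needs at least $h$ of them before they show that no attacker exists. A defender who secretly draws its supervisor from a public list needs at least $h$ entries, or one attacker will succeed whatever is drawn.

Our results are the following.

- If $\Sigma_c\subseteq\Sigma_o$, then two explicit supervisors determine whether a successful attacker exists, and the number two is optimal. The proof uses the attacker's ability, in the model of [1], to stall the loop.
- With one unobservable controllable event, $h$ can be the least vertical period of the tilings by any given set of Wang tiles. Hence its finite values have no computable bound, and its finiteness is undecidable. This remains true if attackers may not stall and must keep damage reachable at all times.
- If there are no sensor attacks and all attackable actuators are observable, then finiteness of $h$ is decidable, and finite values are at most triply exponential. With only one of these two conditions, finiteness is undecidable.

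The undecidability concerns finite obstructions, not the existence of a successful attacker.

To our knowledge, $h$ has not been studied before. Finite sets of supervisors appear in the moving target defense of [6], which designs a mechanism for switching among them. The closest technical work is the population control problem of Bertrand et al. [7]; see also the explorable automata of [8]. Bertrand et al. show that winning against every finite population differs from winning against an infinite one, and that the former is decidable. We use their theorem for our decidable case. Their agents see every move of the opponent, whereas our lower bound exploits what the attacker can hide from the supervisors. The view of a periodic tiling as a cycle of rows is standard [11].

Section II recalls notation and known results, and Section III gives the model. Section IV presents the bounds and the construction. Section V concludes, and the longer proofs are in the appendices.

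## II. Preliminaries

The alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$, into controllable and uncontrollable events and into observable and unobservable events. The natural projection onto $\Sigma_o^*$ is $P$. The set of commands is $\Gamma=\{\gamma\subseteq\Sigma:\Sigma_{uc}\subseteq\gamma\}$.

A *tile set* is a set $\mathcal T=\{0,\dots,m-1\}$, $m\ge1$, with maps $\mathrm{west},\mathrm{east},\mathrm{south},\mathrm{north}:\mathcal T\to C$, where $C=\{1,\dots,c\}$ is a set of colours. A *tiling* places a tile on each cell of $\mathbb Z^2$ so that touching sides have equal colours. Let $\mathrm{per}(\mathcal T)$ be the least $k\ge1$ such that some tiling has vertical period $k$, or $\infty$ if there is none.

*Proposition II.1:* If a right half-plane has a tiling with vertical period $k$, then the plane has a tiling with vertical period $k$ and a horizontal period at most $m^k$.

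*Proof:* Two of any $m^k+1$ consecutive columns are equal. Repeat the block that starts at the first and ends just before the second. ∎

We use three published results.

- **(K1)** Some tile set tiles the plane and has $\mathrm{per}=\infty$ [9], [11].
- **(K2)** It is undecidable whether a tile set has a doubly periodic tiling, that is, whether $\mathrm{per}(\mathcal T)<\infty$ [10].
- **(K3)** Take a complete nondeterministic automaton with $N$ states and a target state, and place $M$ agents on its initial state. In each turn, Controller chooses a letter, and the opponent moves every agent along a transition with that letter. Controller wins if all agents are at the target simultaneously. It is decidable whether Controller wins for every $M$. If not, Controller loses for some $M\le 2^{2^{\mathrm{poly}(N)}}$ [7, Theorems 2.5 and 2.7].

## III. System Model under Sensor-Actuator Attack

We use the model of [1], described by its runs rather than as a product of automata.

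### A. Plant and unknown supervisor

The plant is a deterministic finite automaton $G=(Q,\Sigma,\xi,q_0,Q_d)$. The damage states in $Q_d$ have no outgoing transitions.

A supervisor is a finite-state map $S:\Sigma_o^*\to\Gamma$. The language $L(S/G)$ consists of the strings of $L(G)$ in which every prefix $s\sigma$ satisfies $\sigma\in S(P(s))$. Put
$$K_S=P(L(S/G)),\qquad E_S(w)=\{\xi(q_0,s): s\in L(S/G),\ P(s)=w\}.$$
The supervisor is *safe* if no $E_S(w)$ meets $Q_d$. The observations form a finite, nonempty, prefix-closed set $O\subseteq\Sigma_o^*$, and $S$ is *consistent* with $O$ if $O\subseteq K_S$. We write $\mathcal S$ for the set of safe consistent supervisors. As in [1], we assume $\mathcal S\neq\emptyset$.

### B. Sensor-actuator attacker

Let $\Sigma_{s,a}\subseteq\Sigma_o$ be the compromised sensor events and $\Sigma_{c,a}\subseteq\Sigma_c$ the attackable actuator events. For $\tau\in\Sigma_{s,a}$, the event $\tau^\#$ sends $\tau$ to the supervisor. The event $stop$ ends a round of attack.

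An attacker is a finite automaton that observes $\Sigma_o\cup\Sigma_{s,a}^\#\cup\{stop\}$. It does not see commands. After each observation, it chooses which events of $\Sigma_{c,a}\cup\Sigma_{s,a}^\#\cup\{stop\}$ to permit. All other events are always permitted.

### C. Closed-loop behavior

The loop stores the plant state $q$, the word $w$ received by the supervisor, and whether a command is active. Initially $q=q_0$, $w=\varepsilon$, and the command is active. We omit command events from runs.

- **R1.** Outside a round, the plant may execute a permitted event $\sigma$ that is defined at $q$. It must satisfy $\sigma\in S(w)\cup\Sigma_{c,a}$ if the command is active, and $\sigma\in\Sigma_{uc}$ otherwise. An unobservable event changes only $q$. An observable event also opens a round.
- **R2.** If that event is outside $\Sigma_{s,a}$, the supervisor receives it at once, and the round consists of $stop$. Otherwise the round is either $\tau^\#\,stop$, where $\tau^\#$ delivers $\tau$, or $stop$ alone, which is a *deletion*. Each event of the round needs the attacker's permission. Afterwards the command is active unless the round was a deletion.
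- **R3.** When the supervisor receives $\tau$, the word $w$ becomes $w\tau$. If $w\tau\notin K_S$, the attack is *detected*, and no event other than $stop$ can follow.

Both $w$ and the activity of the command are determined by the attacker's observation.

*Remark III.1:* An attacker may *stall* by permitting no event during a round. Only Theorem IV.1 relies on this. Also, read literally, the automaton $BT(S)^A$ of [1] adds to R1 the condition $w\sigma\in K_S$ for $\sigma\in\Sigma_{s,a}\setminus\Sigma_{c,a}$. All arguments below hold with or without this condition.

## IV. Finite Obstructions to Covert Attackers Against Unknown Supervisors

An *instance* consists of $G$, $O$ and the event sets above.

*Definition IV.1 (Defeat):* An attacker is *covert* against $S$ if no run is detected with the plant outside $Q_d$. It is *damage-reachable* if some run reaches $Q_d$, and *damage-nonblocking* [5] if every run extends to one that reaches $Q_d$. It *defeats* $S$ if it is covert and damage-reachable against $S$.

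*Definition IV.2 (Obstruction):* A set $F\subseteq\mathcal S$ is *attackable* if one attacker defeats all its members, and is an *obstruction* otherwise. The number $h$ is the least size of a finite obstruction, or $\infty$ if there is none.

A successful attacker in the sense of [1] exists exactly when $\mathcal S$ is attackable. If none exists, we call the instance *negative*.

**Problem 1:** How large can $h$ be on negative instances, and can one decide whether it is finite?

### A. Main idea

When $\Sigma_c\subseteq\Sigma_o$, an attacker needs only one damaging run. The least permissive supervisor tests whether that run is always available. A second supervisor tests whether following it can cause detection.

For the lower bound, a supervisor secretly writes a row of tiles by choosing when to enable an unobservable event. The attacker's observation, which it hides by deletions, defines a ranking of colour sequences. The attack is covert only if the south side of the row ranks above its north side. No ranking achieves this around a cycle of rows, and cycles of rows are periodic tilings. Conversely, we show that a finite plant can supply a suitable ranking for every finite acyclic family of rows.

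### B. Upper bounds

For $\Sigma_c\subseteq\Sigma_o$, define
$$S^\downarrow(w)=\Sigma_{uc}\cup\{\sigma:w\sigma\in O\},\qquad S^+(w)=S^\downarrow(w)\cup\{\sigma\in\Sigma_c:w\sigma\notin P(L(G))\}.$$
The first is the least permissive consistent supervisor of [1], [2]. The second also enables every controllable event that cannot occur at that point without an attack.

*Theorem IV.1:* Suppose $\Sigma_c\subseteq\Sigma_o$, with stalling allowed as in [1]. Then $S^\downarrow,S^+\in\mathcal S$, and $\mathcal S$ is attackable if and only if $\{S^\downarrow,S^+\}$ is. In particular, $h\le2$ on every negative instance.

*Proof:* See Appendix A. ∎

**Example IV.1 (Two are needed).** Let $\Sigma=\Sigma_o=\{a,b,f,c,e\}$, $\Sigma_c=\{c,e\}$, $\Sigma_{s,a}=\{a,b,f\}$ and $\Sigma_{c,a}=\emptyset$. The plant is a tree with maximal strings $fe,ac,bc,be$, of which $ac$ and $be$ cause damage. Let $O=\{\varepsilon,f,fe\}$.

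Every $S\in\mathcal S$ has $e\in S(f)$. If $c\in S(f)$, then replacing $a$ by $f$ and forwarding the other events defeats $S$. If $c\notin S(f)$, then replacing $b$ by $f$ does. However, the only damaging run against $S^\downarrow$ is $b\,f^\#\,stop\,e$. An attacker that allows it is detected by $S^+$ on the harmless run $b\,f^\#\,stop\,c$. Thus $h=2$.

Once a controllable event is unobservable, a negative instance may have no finite obstruction.

**Example IV.2 (Infinitely many are needed).** Let $\Sigma=\{t,u,d\}$, $\Sigma_o=\{t,d\}$, $\Sigma_c=\{u,d\}$, $\Sigma_{s,a}=\emptyset$, $\Sigma_{c,a}=\{d\}$ and $O=\{\varepsilon\}$. There are $t$-loops at $q_0$ and $q_2$, and the other transitions are
$$q_0\xrightarrow{u}q_1\xrightarrow{t}q_2\xrightarrow{u}damage,\qquad q_0\xrightarrow{d}damage,\qquad q_1\xrightarrow{d}halt.$$
Here $Q_d=\{damage\}$. A supervisor is safe exactly when it enables $d$ after no word $t^n$ and enables $u$ after at most one.

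To cause damage, an attacker must allow $d$ after some $t^n$. The supervisor that enables $u$ after $t^n$ then detects it in the state $halt$, so the instance is negative. For any finite family, however, the attacker can choose an $n$ that no member uses. Thus $h=\infty$.

In this example the supervisor sees every plant event that the attacker sees or controls. In that case the phenomenon can be recognized.

*Theorem IV.2:* Suppose $\Sigma_{s,a}=\emptyset$ and $\Sigma_{c,a}\subseteq\Sigma_o$. Then it is decidable whether $h<\infty$. If $h$ is finite, it is at most triply exponential in $|Q|+|\Sigma|+|O|$.

*Proof:* See Appendix B. ∎

### C. Lower bound construction

Fix a tile set $\mathcal T$ with $m$ tiles and $c$ colours. We use
$$\Sigma=\{t,a,u,d\},\quad \Sigma_{uo}=\{u\},\quad\Sigma_c=\{u,d\},\quad\Sigma_{s,a}=\{a\},\quad\Sigma_{c,a}=\{d\}.\tag{1}$$
The event $t$ is a clock. A run that has executed $t$ exactly $im+j$ times, with $0\le j<m$, is in *slot* $j$ of *frame* $i$.

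**Step 1: Construction of the comparator**

A *program* is a word $\pi=\pi_0\cdots\pi_{n-1}$ over $\{0,1,\dots,c\}$. Its $k$-th *segment* is the possibly empty set of positions strictly between its $(k-1)$-th and $k$-th zeros. The first segment consists of the positions before the first zero.

A colour sequence $x$ *matches* a segment if $x_i=\pi_i$ at every position $i$ of that segment. Let $\mathrm{rank}_\pi(x)$ be the largest $k$ such that $x$ matches the $k$-th segment, or $0$ if there is none. It depends only on $x_0,\dots,x_{n-1}$.

The *comparator* has states $(\alpha,\beta,\lambda)\in\{0,1\}^3$ and starts at $(1,1,0)$. It reads a letter $(x,y,p)\in C\times C\times\{0,\dots,c\}$ as follows.

1. If $p\ne0$, it sets $\alpha:=0$ when $x\neq p$, and $\beta:=0$ when $y\ne p$.
2. If $p=0$, it sets $\lambda:=0$ when $\beta=1$, and $\lambda:=1$ when $(\alpha,\beta)=(1,0)$. It then resets $\alpha$ and $\beta$ to $1$.

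*Proposition IV.1:* After reading $(x_i,y_i,\pi_i)$ for $i=0,\dots,n-1$, the comparator has $\lambda=1$ if and only if $\mathrm{rank}_\pi(x)>\mathrm{rank}_\pi(y)$.

*Proof:* Initially both ranks and $\lambda$ are $0$. They change only at zeros. At the $k$-th zero, $\alpha$ and $\beta$ record whether $x$ and $y$ match the $k$-th segment. If $y$ matches, its rank becomes $k$, which is at least the rank of $x$. If only $x$ matches, its rank becomes $k$, which exceeds the rank of $y$. If neither matches, neither rank changes. ∎

**Step 2: Construction of $G_{\mathcal T}$**

The plant has states $idle$, $halt$ and $damage$, with $Q_d=\{damage\}$. It also has *working states* $(j,\kappa,e,p,z)$, where:

- $j\in\{0,\dots,m-1\}$ is the slot;
- $\kappa\in\mathcal T\cup\{-\}$ is the tile chosen in the current frame, if any;
- $e\in C\cup\{-\}$ is the east colour of the previous tile, if any;
- $p\in\{0,\dots,c\}$ is the current program letter;
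- $z=(\alpha,\beta,\lambda)$ is a comparator state.

The initial state is $(0,-,-,0,(1,1,0))$. The transitions from a working state are as follows. Components that are not mentioned keep their values.

1. The event $a$ increases $p$ by one, modulo $c+1$. (program letter)
2. The event $u$ is undefined if $\kappa=j$. It sets $\kappa:=j$ if $\kappa=-$ and $e\in\{-,\mathrm{west}(j)\}$. In all other cases it leads to $damage$. (tile choice)
3. If $j<m-1$, the event $t$ increases $j$ by one. (next slot)
4. If $j=m-1$ and $\kappa=-$, the event $t$ leads to $idle$. (no tile chosen)
5. If $j=m-1$ and $\kappa\neq-$, the event $t$ leads to $(0,-,\mathrm{east}(\kappa),0,z')$, where $z'$ results from $z$ by reading $(\mathrm{south}(\kappa),\mathrm{north}(\kappa),p)$. (next frame)
6. The event $d$ leads to $damage$ if $\lambda=1$, and to $halt$ if $\lambda=0$. (strike)

At $idle$, the events $a$ and $t$ are self-loops and $d$ leads to $damage$. There are no other transitions. The plant has $8m(m+1)(c+1)^2+3$ states.

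Every supervisor satisfies $\{a,t\}^*\subseteq K_S$. Hence, for any $O\subseteq\{a,t\}^*$, the set $\mathcal S$ consists of all safe supervisors, and only $d$ can cause detection.

**Step 3: Construction of the row supervisors**

A *row* is a finite or infinite tile sequence $\rho=\rho_0\rho_1\cdots$ with $\mathrm{east}(\rho_i)=\mathrm{west}(\rho_{i+1})$ for consecutive tiles. Its colour sequences $\mathrm{south}(\rho)$ and $\mathrm{north}(\rho)$ are defined letter by letter.

For a finite or periodic row $\rho$, the *row supervisor* $S_\rho$ counts the occurrences of $t$. It issues $\Sigma_{uc}\cup\{u\}$ in slot $\rho_i$ of frame $i$, for each position $i$ of $\rho$, and issues $\Sigma_{uc}$ otherwise. It is finite-state.

Since $t$ is not compromised, the count is correct even under attack. Whenever $u$ is enabled at a working state, we therefore have $\kappa\in\{-,j\}$ and $e\in\{-,\mathrm{west}(j)\}$. So $u$ never causes damage under $S_\rho$, with or without an attacker. As $S_\rho$ never enables $d$, it is safe.

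*Theorem IV.3:* For the plant $G_{\mathcal T}$, the event sets (1) and any observation set $O\subseteq\{a,t\}^*$:

- (a) If $\mathcal T$ tiles the plane, the instance is negative.
- (b) $h=\mathrm{per}(\mathcal T)$.
- (c) Every finite $F\subseteq\mathcal S$ with $|F|<\mathrm{per}(\mathcal T)$ is defeated by one attacker that never stalls and is damage-nonblocking against each member.

*Proof:* See Appendix C. ∎

**Example IV.3.** Take two tiles whose east and west colours are all $1$. Tile $0$ has south colour $1$ and north colour $2$, and tile $1$ has the reverse. The program $1\,0$ ranks $111\cdots$ above $222\cdots$, so striking after it defeats the supervisor of the row $000\cdots$. The program $2\,0$ likewise defeats the supervisor of the row $111\cdots$. No program serves both, and $h=\mathrm{per}(\mathcal T)=2$.

The event sets (1) satisfy the second hypothesis of Theorem IV.2. The next result gives the same lower bound under the first.

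*Theorem IV.4:* For every tile set one can construct a plant with
$$\Sigma=\{t,a,u,d\},\quad\Sigma_{uo}=\{a,u\},\quad\Sigma_c=\{a,u,d\},\quad\Sigma_{s,a}=\emptyset,\quad\Sigma_{c,a}=\{a,d\}\tag{2}$$
for which parts (a) and (b) of Theorem IV.3 hold with $O=\{\varepsilon\}$.

*Proof:* See Appendix D. ∎

*Theorem IV.5:* Fix the event sets (1) or (2), and let $O=\{\varepsilon\}$. No algorithm decides, given a negative instance, whether $h<\infty$. No computable function of $|Q|$ bounds the finite values of $h$.

*Proof:* Given $\mathcal T$, let $\mathcal T'$ be its union with the tile set of (K1), using disjoint colours. Every tiling by $\mathcal T'$ uses only one of the two sets. So $\mathcal T'$ tiles the plane and $\mathrm{per}(\mathcal T')=\mathrm{per}(\mathcal T)$. Its instance is negative and has $h=\mathrm{per}(\mathcal T)$, and (K2) gives the first claim.

A computable bound on finite $h$ would give a computable bound on finite $\mathrm{per}(\mathcal T)$. By Proposition II.1, a finite search decides whether $\mathrm{per}(\mathcal T)\le k$. This would again contradict (K2). ∎

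*Remark IV.1:* Parts (a) and (b) of Theorem IV.3 are unchanged if attackers must be non-stalling and damage-nonblocking, by part (c). They are also unchanged if the adversary is told that $K_S$ is exactly $\{a,t\}^*$. Indeed, the obstructions in Appendix C consist of row supervisors, which all have this observable language.

*Remark IV.2:* Suppose the defender draws its supervisor from a distribution known to the adversary. If $h<\infty$, the uniform distribution on a smallest obstruction limits the probability of defeat to $1-1/h$. This is at most $1/2$ on the negative instances of Theorem IV.1. If $h=\infty$, then for every distribution and every $\epsilon>0$, some attacker defeats the drawn supervisor with probability at least $1-\epsilon$. The reason is that $\mathcal S$ is countable, so some finite subset has that probability.

## V. Conclusions

In the model of [1] and under its assumption $\Sigma_c\subseteq\Sigma_o$, the infinitely many consistent supervisors can be replaced by two when deciding whether an attacker exists. This reduction does not survive a single unobservable controllable event: the number of supervisors needed can then be infinite, its finite values have no computable bound, and its finiteness is undecidable. We have not determined whether the bound of Theorem IV.2 is tight, or what replaces the bound two when stalling is forbidden.

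## Appendix A: Proof of Theorem IV.1

All unobservable events are uncontrollable, so for every supervisor
$$K_S=\{v\in P(L(G)):\sigma\in S(w)\text{ for every prefix }w\sigma\text{ of }v\}.\tag{3}$$
Every $S\in\mathcal S$ satisfies $S^\downarrow(w)\subseteq S(w)$ for all $w$. Since $\mathcal S\ne\emptyset$, the supervisor $S^\downarrow$ is safe, and it is consistent by (3). The events added in $S^+$ cannot occur without an attack, so $L(S^+/G)=L(S^\downarrow/G)$. Both maps are finite-state. Hence both lie in $\mathcal S$, and $K_{S^+}=K_{S^\downarrow}\subseteq K_S$ for all $S\in\mathcal S$.

It remains to show that $\mathcal S$ is attackable if some attacker $A$ defeats $S^\downarrow$ and $S^+$. Choose a run $s$ of $A$ against $S^\downarrow$ whose last event enters $Q_d$. Let $v$ be the attacker's observation of $s$.

Define an attacker $A_v$ as follows. After a proper prefix of $v$, it forbids every event under its control except the next symbol of $v$. After any other observation, it forbids every event under its control.

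*Damage.* Every event controlled by the attacker is also observed by it, so $s$ is a run of $A_v$ against $S^\downarrow$. No detection occurs in $s$ before its last event. Enlarging the commands and $K_S$ preserves such a run. Thus $A_v$ is damage-reachable against every $S\in\mathcal S$.

*Covertness.* Suppose $rx$ is a run of $A_v$ against some $S\in\mathcal S$, where the event $x$ causes detection and the plant ends outside $Q_d$. We show that $rx$ is also a run of $A$ against $S^+$.

The attacker's observation of $r$ is a prefix of $v$. Otherwise the first deviating symbol is a plant event that opens a round. The attacker $A_v$ never continues that round, so $x$ could not follow.

Each observed event of $r$ therefore occurs with the same received word and command activity as the corresponding event of $s$. So it is permitted by $A$ and admissible under $S^\downarrow$, and hence under $S^+$. The unobserved events of $r$ are uncontrollable.

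Against $S^+$, detection within $r$ could occur only at an observable event corresponding to the last event of $s$. That event would complete $v$ and open a round that $A_v$ never continues, so it is not in $r$. Thus $r$ is an undetected run of $A$ against $S^+$. Let $w$ be its received word. There are three cases for $x$.

- If the attacker controls $x$, then $x$ is the next symbol of $v$, and $A$ permits it.
- If $x\in\Sigma_{uc}$, no supervisor can disable it.
- Otherwise $x\in\Sigma_c\cap S(w)$ and the command is active. Since $w\in K_S$ and $wx\notin K_S$, equation (3) gives $wx\notin P(L(G))$. Hence $x\in S^+(w)$.

In every case $rx$ is a run of $A$ against $S^+$. It is detected because $K_{S^+}\subseteq K_S$. This contradicts the covertness of $A$. ∎

## Appendix B: Proof of Theorem IV.2

Here every round consists of $stop$, and the command is always active. An undetected run against $S$ is a string of $L(S/G)$ with $stop$ events inserted. Indeed, unobservable events are not attackable, and an undetected observable event belongs to the current command. The attacker's permissions along such a run depend only on its observation.

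Call $w\sigma$ a *plan for* $S$ if $\sigma\in\Sigma_{c,a}$ and $\xi(q,\sigma)\in Q_d$ for some $q\in E_S(w)$. Say that $S$ *exposes* a word if the word has a prefix $w'\sigma'$ such that $\sigma'\in\Sigma_{c,a}\setminus S(w')$ and $\xi(q,\sigma')\in Q\setminus Q_d$ for some $q\in E_S(w')$.

*Claim.* A finite $F\subseteq\mathcal S$ is attackable if and only if each member has a plan that no member exposes.

Suppose an attacker defeats all of $F$. By safety, the event that causes damage against a member lies in $\Sigma_{c,a}$, so the plant observation up to that event is a plan. The attacker allows this whole observation. Any member exposing it would therefore yield a detected run without damage.

Conversely, choose one unexposed plan for each member. Let the attacker always permit $stop$, and permit $\sigma\in\Sigma_{c,a}$ after $w$ exactly when $w\sigma$ is a prefix of a chosen plan. It is damage-reachable against each member. Detection requires an event of $\Sigma_{c,a}\setminus S(w)$, so detection without damage would expose a chosen plan. This proves the claim.

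The *truncation* of $S\in\mathcal S$ agrees with $S$ on $O$ and issues $\Sigma_{uc}$ elsewhere. It lies in $\mathcal S$, and its plans are plans for $S$. There are finitely many truncations, and they can be enumerated. By the claim, $h<\infty$ if and only if, for some truncation $T$ and some $M$, there are $M$ members of $\mathcal S$ that together expose every plan for $T$. In that case $h\le M+1$.

We express this condition as a population game. Consider triples $(o,E,\gamma)$ with $o\in O\cup\{\bot\}$, $E\subseteq Q$ and $\gamma\in\Gamma$. Put $o\cdot\sigma=o\sigma$ if this word is in $O$, and $o\cdot\sigma=\bot$ otherwise. Let $U_\gamma(X)$ be the set of states reachable from $X$ by events of $\gamma\cap\Sigma_{uo}$.

An event $\sigma\in\Sigma_o$ is *possible* at $(o,E,\gamma)$ if $\sigma\in\gamma$ and $\xi(E,\sigma)\neq\emptyset$. Its *successors* are then the triples
$$(o\cdot\sigma,\ U_{\gamma'}(\xi(E,\sigma)),\ \gamma'),\qquad\gamma'\in\Gamma.$$
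Let $W$ be the largest set of triples in which each triple satisfies the following:

- $E\cap Q_d=\emptyset$;
- every $\sigma$ with $o\cdot\sigma\ne\bot$ is possible;
- every possible $\sigma$ has a successor in $W$.

The set $W$ is computable by repeated deletion. A supervisor $S$ lies in $\mathcal S$ exactly when, for every $w\in K_S$, the triple $(o,E_S(w),S(w))$ lies in $W$, where $o=w$ if $w\in O$ and $o=\bot$ otherwise.

An agent behaves as follows.

1. On a start letter, it chooses a triple $(\varepsilon,U_\gamma(\{q_0\}),\gamma)\in W$.
2. On a possible event, it chooses a successor in $W$.
3. On an impossible event $\sigma$, it becomes *exposed* if $\sigma\in\Sigma_{c,a}$ and $\xi(E,\sigma)\not\subseteq Q_d$, and *out* otherwise. It keeps this status on further events.
4. In parallel, it runs a deterministic automaton for the plans of $T$. On an end letter, it enters the target if the word read is a plan and it is not exposed.

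All remaining transitions lead to a losing sink. This automaton has exponentially many states in $|Q|+|\Sigma|+|O|$.

If $M$ supervisors together expose all plans for $T$, then agents that follow them prevent Controller from winning. Conversely, suppose Controller loses with $M$ agents. The opponent then has a positional winning strategy in this finite reachability game. Under it, each agent's command is a finite-state function of the word read, taken to be $\Sigma_{uc}$ once the agent is exposed or out. These functions are members of $\mathcal S$, and together they expose every plan for $T$.

Applying (K3) to each truncation gives decidability and the triply exponential bound. ∎

## Appendix C: Proof of Theorem IV.3

A *cycle of width* $n$ is a list of rows $\rho^1,\dots,\rho^k$, with $k\ge1$ and each of length at least $n$, such that $\mathrm{north}(\rho^l)$ and $\mathrm{south}(\rho^{l+1})$ agree at their first $n$ positions. The index $l$ is taken modulo $k$.

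*Lemma C.1:* A set $F$ of row supervisors is an obstruction if, for every $n$, it contains the supervisors of some cycle of width $n$.

*Proof:* Suppose $A$ defeats every member of $F$. Take a run against some member whose last event causes damage. By Step 3, that event is $d$. Erase all occurrences of $u$, obtaining a string $vd$. Let $n$ be the number of frames completed in $v$. The occurrences of $a$ in these frames determine a program $\pi$ of length $n$.

Choose a cycle $\rho^1,\dots,\rho^k$ of width $n$ from $F$, and fix $l$. For each $i<n$, insert $u$ into $v$ at the beginning of slot $\rho^l_i$ of frame $i$. This position is either the start of the run or immediately after the $stop$ that follows a $t$. So the command is active there, and $S_{\rho^l}$ enables $u$.

The attacker can neither see nor forbid $u$, and nothing is detected before $d$. The new string is therefore a run of $A$ against $S_{\rho^l}$. It ends in a working state whose comparator has read $(\mathrm{south}(\rho^l_i),\mathrm{north}(\rho^l_i),\pi_i)$ for all $i<n$.

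The attacker's observation and the command activity are the same as in the original run, so $d$ can follow. It is detected, since row supervisors never enable $d$. Covertness forces $\lambda=1$. By Proposition IV.1,
$$\mathrm{rank}_\pi(\mathrm{south}(\rho^l))>\mathrm{rank}_\pi(\mathrm{north}(\rho^l))=\mathrm{rank}_\pi(\mathrm{south}(\rho^{l+1})).$$
This cannot hold for all $l$ modulo $k$. ∎

**Proof of (a).** In a vertical strip of width $n$ of a tiling, two rows have the same south word. The rows from the lower one up to, but excluding, the upper one form a cycle of width $n$. By Lemma C.1, the supervisors of all finite rows form an obstruction. Hence so does $\mathcal S$.

**Proof of (c).** Let $F\subseteq\mathcal S$ be finite, with $|F|<\mathrm{per}(\mathcal T)$. Our attacker always permits $stop$ and never permits $a^\#$. It thus never stalls and deletes every $a$, so until $d$ occurs the supervisor receives only $t$. It remains to decide when to permit $d$.

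*1) Each supervisor writes one row or stops.* For $S\in F$, put
$$J_i(S)=\{j<m:u\in S(t^{im+j})\}.$$
Under our attacker, $u$ can occur in slot $j$ of frame $i$ only if $j\in J_i(S)$. Call $S$ *persistent* if every $J_i(S)$ is nonempty.

If $J_i(S)=\emptyset$, no run against $S$ is in a working state after completing frame $i$. Since $F$ is finite, there is an $n_0$ such that only persistent members have runs in a working state after $n_0$ frames.

Let $S$ be persistent. We claim that every $J_i(S)$ is a singleton $\{\rho^S_i\}$ and that $\rho^S$ is a row. Otherwise, take the first frame $i$ in which $J_i(S)$ has at least two elements, or its only element does not fit the previous tile. In the unattacked loop, let no $a$ occur, and execute $u$ in the unique enabled slot of each earlier frame. In frame $i$, execute $u$ in the successive enabled slots. The first or second of these events causes damage, contradicting safety.

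So every run against a persistent $S$ that is in a working state has chosen $\rho^S_i$ in each completed frame $i$.

*2) The rows form an acyclic graph.* Let $X$ be the finite set of sequences $\mathrm{south}(\rho^S)$ and $\mathrm{north}(\rho^S)$, for persistent $S\in F$. Write $x\sim y$ if $x$ and $y$ differ at only finitely many positions. Form a directed graph on the equivalence classes of $X$, with an edge from $[\mathrm{south}(\rho^S)]$ to $[\mathrm{north}(\rho^S)]$ for each persistent $S$.

Suppose this graph has a cycle, possibly a loop. Then it has one of length $k\le|F|$. To the right of some column, the corresponding rows fit on top of one another cyclically. They tile a right half-plane with vertical period $k$. Proposition II.1 gives $\mathrm{per}(\mathcal T)\le|F|$, a contradiction.

The graph is therefore acyclic. List $X$ as $x^1,\dots,x^r$ so that, for every edge $[x]\to[y]$, all members of $[y]$ come before all members of $[x]$.

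*3) Every program extends to a good one.* Call a program $\pi$ *good* if $|\pi|\ge n_0$ and
$$\mathrm{rank}_\pi(\mathrm{south}(\rho^S))>\mathrm{rank}_\pi(\mathrm{north}(\rho^S))\quad\text{for every persistent }S\in F.$$
Given any program, first append one or more zeros so that its length is at least $n_0$. Then, for $l=1,\dots,r$, append
$$x^l_i\,x^l_{i+1}\cdots x^l_{i'}\,0,$$
where $i$ is the current length. Choose $i'\ge i$ so that every $y\in X$ with $y\not\sim x^l$ differs from $x^l$ somewhere in $[i,i']$. This is possible because $X$ is finite and inequivalent sequences differ infinitely often.

Let $S$ be persistent, with $\mathrm{south}(\rho^S)=x^l$ and $\mathrm{north}(\rho^S)=y$. The sequence $x^l$ matches the segment appended for it. By the ordering, $y\not\sim x^{l'}$ for every $l'\ge l$. So $y$ matches neither that segment nor any later one. The extended program is good.

*4) The attacker.* Let $V$ be the set of words $v\in\{a,t\}^*$ such that no run with plant observation $v$, against any member of $F$, ends in a working state with $\lambda=0$. These runs contain no $d$, so they are already determined. For each member they form a regular language. Since $F$ is finite, $V$ is regular.

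Let the attacker permit $d$ exactly when its plant observation so far lies in $V$. This defines a finite-state attacker. Only $d$ can cause detection, and by the definition of $V$ every execution of $d$ causes damage. So the attacker is covert against every member.

Now take any run that has not reached damage. The plant is idle or in a working state. Finish any open round, and continue with $t$ to the end of a frame. By 3), the program spelled so far extends to a good one. Spell each additional letter $p$ by executing $a^pt^m$. These events are uncontrollable and are defined at $idle$ and at all working states.

By 1) and Proposition IV.1, the resulting observation lies in $V$. It ends in $t$, so the command is active. Hence $d$ can follow, and it causes damage. The attacker is thus damage-nonblocking, and in particular damage-reachable.

**Proof of (b).** Part (c) gives $h\ge\mathrm{per}(\mathcal T)$. If $\mathrm{per}(\mathcal T)=k<\infty$, Proposition II.1 provides $k$ periodic rows that form a cycle of every width. Lemma C.1 then gives $h\le k$. ∎

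## Appendix D: Proof of Theorem IV.4

Duplicate tiles until $m>c$. This changes neither $\mathrm{per}(\mathcal T)$ nor the existence of a tiling. Modify $G_{\mathcal T}$ in two ways.

1. In slot $j$, the event $a$ now sets $p:=\min(j,c)$.
2. Take the product with an automaton that counts $t$ modulo $m$ and blocks $d$ forever once a frame has been completed without any $a$. It blocks nothing else.

The damage states are those whose first component is $damage$. Use the event sets (2). Every supervisor has $t^*\subseteq K_S$, so again only $d$ can cause detection. Step 3 is unchanged.

The proof of Lemma C.1 changes only the occurrences of $u$ in a run. The occurrences of $a$ remain executable, because $a\in\Sigma_{c,a}$ and the attacker's observation is unchanged. The added automaton ignores $u$. So the lemma still holds, and it gives (a) and $h\le\mathrm{per}(\mathcal T)$.

Let $F\subseteq\mathcal S$ be finite, with $|F|<\mathrm{per}(\mathcal T)$. Before $d$, a supervisor again receives only $t$. So parts 1)–3) of Appendix C apply and give a good program $\pi$.

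Let the attacker always permit $stop$, permit $a$ only in slot $\pi_i$ of frame $i$ for $i<|\pi|$, and permit $d$ only after exactly $m|\pi|$ occurrences of $t$.

A run in which $d$ occurs contains an $a$ in each completed frame, so its program is $\pi$. Just before $d$, the plant is therefore idle or in a working state with $\lambda=1$. Thus every $d$ causes damage, and the attacker is covert against all of $F$.

The run with one $a$ in each frame and no $u$, followed by $d$, is available against every member. Hence $F$ is attackable, and $h\ge\mathrm{per}(\mathcal T)$. ∎
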